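# On the Computational Threshold of Robustness Auditing for Linear and Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A robustness audit proves that a fitted coefficient cannot move far when any $k$ of the $n$ training samples are deleted. In high dimension, efficient audits with tight guarantees have been available only for least squares, and only for $k$ up to about $\min\{n/\sqrt d,\ n^2/d^2\}$, where $d$ is the number of features.

We give a polynomial-time auditor for a class of convex regressions that includes logistic regression and least squares. Its bounds are valid on every dataset. On sub-Gaussian data with $d=o(n/\log n)$, which may be misspecified, they agree up to a factor $1+o(1)$ whenever
$$k=o\Big(\min\Big\{n,\ \frac{n^{3/2}}{d\log^3 n}\Big\}\Big).$$
When $k$ is polynomially larger than $n^{3/2}/d$, even a polynomial-factor audit would solve the planted sparse vector problem in its conjecturally hard regime. Our proof turns the local convexity argument of Rubinstein and Hopkins into a single certificate that covers all drop-sets.

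## 1 Introduction

Consider a regression with features $x_1,\dots,x_n\in\mathbb R^d$ and convex losses $\ell_i=\ell(\cdot,y_i)$. For a drop-set $T\subseteq[n]$, put
$$L_T(\theta)=\sum_{i\notin T}\ell_i(\langle x_i,\theta\rangle),\qquad \hat\theta_T=\arg\min_\theta L_T(\theta),$$
and write $L=L_\emptyset$ and $\hat\theta=\hat\theta_\emptyset$.

Broderick, Giordano and Meager [BGM20] found published conclusions that are reversed by deleting less than one percent of the data. One bad drop-set proves that a conclusion is fragile. To prove that it is robust, one must rule out all $\binom nk$ drop-sets. Efficient methods for this task rely on the closed form of least squares, and even there their known range is limited [MR23, FH23, RH25a]. This leaves two questions.

> *Can a regression with no closed form, such as logistic regression, be audited tightly in high dimension? How many deletions can a polynomial-time audit cover?*

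We answer the first question affirmatively. For the second, we show that $\min\{n,n^{3/2}/d\}$ deletions can be covered, up to logarithmic factors. The exponents are optimal under an average-case hardness conjecture.

Our starting point is the analysis of Newton step data attribution by Rubinstein and Hopkins [RH26]. They locate the retrained model from a gradient bound and strong convexity in a small region that is known before retraining. An algorithm can hope to check such hypotheses. We show how to check them for every $T$ at once.

### 1.1 Robustness Auditing

**Auditors.** For a direction $v\ne0$, the quantity to be audited is
$$\Delta_k=\max_{|T|\le k}\langle v,\hat\theta_T-\hat\theta\rangle .$$
We set $\Delta_k=\infty$ if one of these $L_T$ has no unique minimizer. An *auditor* receives the data, $\hat\theta$, $v$ and $k$, and returns numbers $\underline\Delta_k$ and $\overline\Delta_k$. It is *sound* if $\underline\Delta_k\le\Delta_k\le\overline\Delta_k$ on every input.

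**Assumption 1.1 (Smooth Convex Losses).** Each $\ell_i$ is twice differentiable, $0\le\ell_i''\le1$, and $\ell_i''$ is $M$-Lipschitz.

This covers the squared loss ($M=0$) and the logistic, probit and pseudo-Huber losses.

**Influence scores.** Let $H=\nabla^2L(\hat\theta)$, and define
$$\alpha_i=\ell_i'(\langle x_i,\hat\theta\rangle),\qquad a_i=x_i^\top H^{-1}v .$$
The influence function predicts that dropping $T$ has effect $\sum_{i\in T}\alpha_ia_i$. The largest predicted effect,
$$I_k=\max_{|T|\le k}\sum_{i\in T}\alpha_ia_i,$$
is found by sorting.

**Group leverage.** Let $X$ have rows $x_i^\top$ and let $S=X^\top X$. Define
$$\varepsilon_k=\max_{|T|\le k}\Big\|S^{-1/2}\sum_{i\in T}x_ix_i^\top S^{-1/2}\Big\|.$$
Thus $\varepsilon_1$ is the largest leverage score.

### 1.2 Our Results

The first result makes no distributional assumption. It reduces the nonlinear audit to a question about the features alone.

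**Theorem 1.2 (Auditing from Group Leverage (Informal, see Theorem 1.8)).** *A small upper bound on $\varepsilon_k$, together with quantities computed from the original fit, certifies that every retrained model exists. It also gives an explicit bound on $|\Delta_k-I_k|$.*

In Section 1.5 we define a semidefinite program whose value $\hat\varepsilon_k$ is always at least $\varepsilon_k$. Combining it with Theorem 1.2 gives a sound polynomial-time auditor. We measure its tightness in the following model.

**Assumption 1.3 (Sub-Gaussian Data).** The samples are i.i.d. copies of $(x,y)$, and $\mathbb E xx^\top$ is invertible. For some $\theta^\star$, the variables $\alpha^\star=\ell'(\langle x,\theta^\star\rangle,y)$ and $\beta^\star=\ell''(\langle x,\theta^\star\rangle,y)$ satisfy $\mathbb E\alpha^\star x=0$. There is a constant $\kappa\ge\max\{1,M\}$ such that, whenever $\mathbb E\langle x,w\rangle^2=1$,
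$$\|\langle x,w\rangle\|_{\psi_2}\le\kappa,\quad \|\alpha^\star\|_{\psi_2}\le\kappa,\quad \mathbb E\beta^\star\langle x,w\rangle^2\ge\frac1\kappa,\quad \mathbb E(\alpha^\star)^2\langle x,w\rangle^2\ge\frac1\kappa .$$

The covariance is unknown, the coordinates may be dependent, an intercept is allowed, and the model may be misspecified. For logistic regression with $\mathbb E\langle x,\theta^\star\rangle^2=O(1)$, the first inequality implies the other three after enlarging $\kappa$. Indeed, $|\alpha^\star|\le1$, and both $|\alpha^\star|$ and $\beta^\star$ are bounded below when $|\langle x,\theta^\star\rangle|\le C$. For large $C$, that event carries at least half of $\mathbb E\langle x,w\rangle^2$.

Our rates are
$$\bar\varepsilon_k=\frac dn+\sqrt{\frac kn}+\sqrt{\frac{kd\log n}{n^{3/2}}},\qquad \eta_k=\bar\varepsilon_k\log\frac{en}k .$$

**Theorem 1.4 (Tight Audits up to $n^{3/2}/d$ Deletions).** *Let Assumptions 1.1 and 1.3 hold, and fix $v\neq0$. There are $c,C>0$, depending only on $\kappa$, such that the following statements hold with probability at least $1-Cn^{-10}$.*

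1. *For every $k$ with $\eta_k\le c$,*
$$0<\underline\Delta_k\le\Delta_k\le\overline\Delta_k\le(1+C\eta_k)\,\underline\Delta_k .$$
2. *For every $t>0$, let $k_-=\min\{k:\overline\Delta_k\ge t\}$ and $k_+=\min\{k:\underline\Delta_k\ge t\}$. The smallest $k$ with $\Delta_k\ge t$ lies in $[k_-,k_+]$. If $\eta_{k_-}\le c$, then $k_+\le(1+C\eta_{k_-})k_-+1$.*

We have $\eta_k\to0$ in the range stated in the abstract. When $d\le\sqrt n/\log n$, the theorem also covers a small constant fraction of the samples. Part 2 lets $t$ depend on the data, so it estimates the number of deletions needed to change the sign of a coefficient.

The main ingredient is a bound on the semidefinite program.

**Theorem 1.5 (Certifying Group Leverage).** *Suppose the features satisfy the first inequality of Assumption 1.3, and $d+\log n\le cn$. With probability at least $1-Cn^{-10}$, we have $\hat\varepsilon_k\le C\bar\varepsilon_k$ for every $k\in[n]$.*

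For the converse we use the *planted sparse vector problem* with parameters $\rho,\sigma\in(0,1)$. The task is to distinguish two laws of $X$.

- Under $\mathbb Q$, the rows are independent $N(0,I)$ vectors.
- Under $\mathbb P$, a uniform unit vector $u$ is drawn, and each row is independently declared *heavy* with probability $\rho$. The rows are then drawn independently from $N(0,I+(s_i^2-1)uu^\top)$. Here $s_i=\tau$ for heavy rows and $s_i=\sigma$ otherwise, where $\rho\tau^2+(1-\rho)\sigma^2=1$.

For inverse-polynomial $\sigma$, polynomial-time tests are conjectured to have vanishing advantage when $\rho d\ge n^{1/2+\gamma}$ for a fixed $\gamma>0$. See [MW21, CdO22, DHPT25a] for this threshold in closely related models.

**Theorem 1.6 (Hardness Beyond $n^{3/2}/d$ Deletions).** *Consider the logistic or squared loss, with $X\sim\mathbb Q$, independent uniform $\pm1$ labels, and a fixed unit vector $v$. Let $d,k\le cn$ and $k\to\infty$, and fix $b\ge0$.*

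1. *With probability $1-o(1)$, we have $\Delta_k\le1$.*
2. *Suppose a sound polynomial-time auditor returns $\overline\Delta_k\le n^b$ with probability at least $2/3$. Then a polynomial-time test distinguishes $\mathbb P$ from $\mathbb Q$ with advantage at least $1/3-o(1)$, for $\rho=k/(2n)$ and $\sigma=n^{-b-4}$.*
3. *For these parameters, every polynomial $p$ of degree $o(k^2d^2/n^3)$ satisfies $|\mathbb E_{\mathbb P}p-\mathbb E_{\mathbb Q}p|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}p}$.*

Under the conjecture, therefore, the regression is robust for $n^{3/2+\gamma}/d\le k\le cn$, but no efficient auditor can prove this. Part 3 is the usual low-degree evidence for the conjecture. It adapts the calculation of [MW21] and is included for completeness.

### 1.3 Related Work and Previous State-of-the-Art

**History and Applications.** The method of [BGM20] deletes the set that attains $I_k$ and refits. It can miss influential sets, so it does not certify robustness [HBN+24]. Other work analyzes influence functions and Newton steps on random data [RH26, Cui26]. Such results describe typical datasets, whereas an audit must prove a statement about the dataset in hand.

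**State-of-the-Art: Auditing Least Squares.** Moitra and Rohatgi [MR23] solve a fractional version of the problem in time $n^{O(d^3)}$, and rule out time $n^{o(d)}$ under the exponential time hypothesis. Freund and Hopkins [FH23] give certificates based on integer programming and on spectral bounds. The strongest high-dimensional guarantee that we know is for the ACRE algorithm.

**Theorem 1.7 (Existing Guarantee (Informal) [RH25a]).** *For least squares with light-tailed features and a well-specified Gaussian noise model, ACRE's upper and lower bounds have ratio $1+\widetilde O((d+k\sqrt d)/n)$, for $k$ up to $\widetilde\Theta(\min\{n/\sqrt d,\ n^2/d^2\})$.*

For sub-Gaussian features, Theorem 1.4 enlarges this range by a polynomial factor whenever $d=n^a$ with $0<a<1$. The table omits logarithms.

| Dimension | [RH25a], least squares | Theorem 1.4, smooth convex losses |
|---|---|---|
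| $d=n^{1/2}$ | $k\le n^{3/4}$ | $k\le n$ |
| $d=n^{3/4}$ | $k\le n^{1/2}$ | $k\le n^{3/4}$ |
| $d=n^{0.9}$ | $k\le n^{0.2}$ | $k\le n^{0.6}$ |

We know of no earlier auditor for logistic regression with a comparable guarantee.

**Sparse Singular Values.** The quantity $\sqrt{\varepsilon_k}$ is a sparse singular value. Diakonikolas, Hopkins, Pensia and Tiegel [DHPT25a] certify nontrivial bounds on it for Gaussian matrices, essentially when $n\ge(k/n)^2d^{2+\gamma}$. They also give nearly matching statistical query and low-degree lower bounds. The degree of their sum-of-squares proof grows as $\gamma\to0$. Theorem 1.5 replaces $d^\gamma$ by $\log^2n$ and uses one program of fixed degree.

**Borrowed Ideas.** Lemma 3.1 is the localization argument of [RH26]. Section 4 follows the pattern of their analysis of doubly rescaled influence functions: separate each sample's interaction with itself, subtract the mean, and decouple the rest. Rearranging a tensor to lower its spectral norm is standard in sum-of-squares proofs [BBH+12, HSS15]. Transferring a certificate from Gaussian to sub-Gaussian data through Talagrand's theorem is an idea of [DHPT25b].

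### 1.4 Formal Version of Theorem 1.2

Let $\|z\|_{(k)}$ be the Euclidean norm of the $k$ entries of $z$ that are largest in absolute value. Suppose that $\nabla L(\hat\theta)=0$ and $H\succ0$. Given $\varepsilon\ge\varepsilon_k$, define
$$\mu=\lambda_{\min}(S^{-1/2}HS^{-1/2}),\qquad C_a=\Big\|S^{-1/2}\sum_i|a_i|x_ix_i^\top S^{-1/2}\Big\|,\qquad r=\frac{2\sqrt\varepsilon\,\|\alpha\|_{(k)}}\mu .$$

**Theorem 1.8 (Deterministic Certificate).** *Let Assumption 1.1 hold, and suppose that*
$$2\varepsilon+\frac{Mr}{\sqrt k}<\frac\mu2. \tag{1}$$
*Then for every $|T|\le k$, the loss $L_T$ has a unique minimizer, $\|\hat\theta_T-\hat\theta\|_S\le r$, and*
$$\Big|\langle v,\hat\theta_T-\hat\theta\rangle-\sum_{i\in T}\alpha_ia_i\Big|\le E_k:=\sqrt\varepsilon\,r\,\|a\|_{(k)}+\frac M2C_ar^2 .$$

### 1.5 The Auditor

Let $\mathcal Y_k$ be the set of positive semidefinite matrices $Y=(Y_{ij})_{0\le i,j\le n}$, with $d\times d$ blocks, such that
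$$Y_{ij}=Y_{ji},\qquad Y_{i0}=Y_{ii},\qquad \operatorname{tr}Y_{00}=1,\qquad \sum_{i\ge1}\operatorname{tr}Y_{ii}\le k .$$
The first constraint says that every block is itself symmetric. Define
$$F_k(X)^2=\max_{Y\in\mathcal Y_k}\sum_{i=1}^nx_i^\top Y_{ii}x_i,\qquad \hat\varepsilon_k=F_k(XS^{-1/2})^2 .$$
For a unit vector $u$ and a set $|T|\le k$, put $t_0=1$ and $t_i=\mathbf 1_{i\in T}$. The matrix with blocks $t_it_juu^\top$ is feasible, so $\hat\varepsilon_k\ge\varepsilon_k$.

The auditor sets $\varepsilon=\hat\varepsilon_k$. If $H\succ0$ and (1) holds, it returns $[I_k-E_k,\ I_k+E_k]$. Otherwise it returns $[0,\infty]$. It runs in polynomial time, and it is sound by Theorem 1.8. The set attaining $I_k$ is an explicit witness for the lower bound.

## 2 Notation

**Norms.** An unmarked norm is Euclidean for vectors and spectral for matrices. We write $\|z\|_S^2=z^\top Sz$, so $\|z\|_S=\|Xz\|$. The definition of $\varepsilon_k$ gives, for all $z\in\mathbb R^d$, $w\in\mathbb R^n$ and $|T|\le k$,
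$$\|Xz\|_{(k)}\le\sqrt{\varepsilon_k}\,\|z\|_S,\qquad \Big\|\sum_{i\in T}w_ix_i\Big\|_{S^{-1}}\le\sqrt{\varepsilon_k}\,\|w\|_{(k)}. \tag{2}$$

**Asymptotics.** We put $m=d+\log n$. Constants, including those hidden in $\lesssim$, depend only on $\kappa$. Constants in hypotheses are taken sufficiently small. We disregard rounding errors in linear algebra and convex optimization. The published inequalities that we use are stated in Appendix C.

## 3 Proof of Theorem 1.8

We first recall how local strong convexity confines a minimizer. We then show that group leverage supplies this convexity for all drop-sets.

### 3.1 Locating the Minimizer

**Lemma 3.1 (after [RH26]).** *Let $f$ be convex and twice continuously differentiable. Suppose $\nabla^2f\succeq\lambda S$ on the ball $\|\theta-\theta_0\|_S\le R$, and $g:=\|\nabla f(\theta_0)\|_{S^{-1}}<\lambda R$. Then $f$ has a unique minimizer, at $S$-distance at most $g/\lambda$ from $\theta_0$.*

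*Proof.* For $g/\lambda<\|\delta\|_S\le R$,
$$\langle\nabla f(\theta_0+\delta),\delta\rangle\ge\lambda\|\delta\|_S^2-g\|\delta\|_S>0 .$$
Moving inward from such a point decreases $f$. A minimizer over the closed ball therefore lies within distance $g/\lambda<R$ of the center. It is a global minimizer by convexity, and it is unique because the Hessian there is positive definite. ∎

### 3.2 Strong Convexity for All Drop-Sets

An adversary can make a few fitted values move a long way. These are the sample-level spikes discussed in [RH26, Appendix C]. We handle such samples by treating them as deleted too.

**Lemma 3.2.** *For all $\theta,\delta\in\mathbb R^d$ and $|T|\le k$,*
$$\nabla^2L_T(\theta+\delta)\succeq\nabla^2L(\theta)-\Big(2\varepsilon_k+\frac{M\|\delta\|_S}{\sqrt k}\Big)S .$$

*Proof.* Let $s=X\delta$, and let $B$ index its $k$ largest entries in absolute value. Outside $B$ we have $|s_i|\le\|\delta\|_S/\sqrt k$.

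Compare the coefficients of $x_ix_i^\top$ in the two Hessians. On $T\cup B$ the coefficient falls by at most $1$. Elsewhere it falls by at most $M\|\delta\|_S/\sqrt k$. Finally, $\sum_{i\in T\cup B}x_ix_i^\top\preceq2\varepsilon_kS$. ∎

### 3.3 The Error in Direction $v$

*Proof of Theorem 1.8.* Fix $|T|\le k$. Since $\nabla L_T(\hat\theta)=-\sum_{i\in T}\alpha_ix_i$, inequality (2) gives
$$\|\nabla L_T(\hat\theta)\|_{S^{-1}}\le\mu r/2 .$$
By (1) and Lemma 3.2, we have $\nabla^2L_T\succeq(\mu/2)S$ on a ball about $\hat\theta$ of some radius $R>r$. Lemma 3.1 shows that $\hat\theta_T$ exists and is unique, and that $\delta=\hat\theta_T-\hat\theta$ satisfies $\|\delta\|_S\le r$.

Put $s=X\delta$ and $\beta_i=\ell_i''(\langle x_i,\hat\theta\rangle)$. By Taylor's theorem,
$$\ell_i'(\langle x_i,\hat\theta_T\rangle)=\alpha_i+\beta_is_i+\xi_i,\qquad |\xi_i|\le Ms_i^2/2 .$$
The equation $\nabla L_T(\hat\theta_T)=0$ becomes
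$$H\delta=\sum_{i\in T}\alpha_ix_i+\sum_{i\in T}\beta_is_ix_i-\sum_{i\notin T}\xi_ix_i .$$
Taking the inner product with $H^{-1}v$ gives
$$\langle v,\delta\rangle-\sum_{i\in T}\alpha_ia_i=\sum_{i\in T}\beta_is_ia_i-\sum_{i\notin T}\xi_ia_i .$$
In absolute value, the first sum on the right is at most $\|s\|_{(k)}\|a\|_{(k)}\le\sqrt\varepsilon\,r\|a\|_{(k)}$. The second is at most $\frac M2\sum_i|a_i|s_i^2\le\frac M2C_ar^2$. ∎

## 4 Proof of Theorem 1.5

We bound the program by the norm of one matrix, estimate that norm for Gaussian features, and then pass to sub-Gaussian features.

Let $Z_i=x_ix_i^\top-I$. Define a symmetric $nd\times nd$ matrix $K$ by
$$K_{ij}=Z_jZ_i\quad(i\ne j),\qquad K_{ii}=0 .$$
The order of the factors matters. With blocks $Z_iZ_j$, the norm would be of order $nd$.

### 4.1 Reduction to a Spectral Norm

**Lemma 4.1.** *For every $X$, with $\nu=\max_i\|x_i\|^2$,*
$$F_k(X)^2\le2k+4\nu+2\sqrt{k(1+\|K\|)} .$$

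*Proof.* Fix $Y\in\mathcal Y_k$ with objective value $f$. We may assume $f\ge2k$. Factor $Y_{ij}=U_iU_j^\top$, so that $\|U_0\|_F=1$. Since $Y_{ii}=Y_{i0}$,
$$\frac f2\le f-k\le\sum_{i\ge1}\operatorname{tr}(Z_iY_{i0})=\Big\langle\sum_{i\ge1}Z_iU_i,\ U_0\Big\rangle_F .$$
By Cauchy–Schwarz,
$$\frac{f^2}4\le\Big\|\sum_{i\ge1}Z_iU_i\Big\|_F^2=\sum_{i,j\ge1}\operatorname{tr}(Z_jZ_iY_{ij}).$$

We have $Z_i^2=(\|x_i\|^2-2)x_ix_i^\top+I$. The terms with $i=j$ therefore sum to at most $\nu f+k$.

In the other terms, replace $Y_{ij}$ by $Y_{ji}$. Their sum is then $\operatorname{tr}(KY')$, where $Y'=(Y_{ij})_{i,j\ge1}$ is positive semidefinite with trace at most $k$. Hence
$$f^2/4\le\nu f+k+k\|K\|,$$
which implies $f\le4\nu+2\sqrt{k(1+\|K\|)}$. ∎

### 4.2 The Norm for Gaussian Features

**Lemma 4.2.** *If the $x_i$ are independent $N(0,I)$ vectors and $d\le n$, then $\mathbb E\|K\|\lesssim n+d\sqrt n\log n$.*

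*Proof.* **Decoupling.** For $J\subseteq[n]$, let $K^J$ keep the blocks of $K$ with $i\in J$ and $j\notin J$, and be zero elsewhere. For a uniformly random $J$ we have $K=4\,\mathbb E_JK^J$. It suffices to bound $\mathbb E\|K^J\|$ for each fixed $J$.

For $j\notin J$, let $W_j$ be the block column $(Z_jZ_i)_{i\in J}$. Then
$$\|K^J\|^2=\Big\|\sum_{j\notin J}W_jW_j^\top\Big\|.$$
Given $(x_i)_{i\in J}$, the summands are independent and positive semidefinite. To apply Fact C.2, we bound their means and their norms.

**The means.** For any matrix $B$, the Gaussian variance formula gives
$$\mathbb E(\operatorname{tr}Z_jB)^2\le2\|B\|_F^2. \tag{3}$$
Let $w=(w_i)_{i\in J}$ with $w_i\in\mathbb R^d$. Then $W_j^\top w=\sum_{i\in J}Z_iZ_jw_i$. Its $p$-th coordinate is $\operatorname{tr}(Z_jB_p)$, where $B_p=\sum_{i\in J}w_i(Z_ie_p)^\top$. Therefore
$$\mathbb E_{x_j}\|W_j^\top w\|^2\le2\sum_p\|B_p\|_F^2=2\sum_{i,l\in J}\langle w_i,w_l\rangle\operatorname{tr}(Z_iZ_l)\le2\|\Gamma\|\,\|w\|^2,$$
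where $\Gamma=(\operatorname{tr}Z_iZ_l)_{i,l\in J}$.

The Gram matrix $\Gamma$ has the same norm as $\sum_{i\in J}\operatorname{vec}(Z_i)\operatorname{vec}(Z_i)^\top$. By (3), the mean of each summand has norm at most $2$. Also $\|Z_i\|_F^2\le\nu^2+d$ and $\mathbb E\nu^2\lesssim m^2$. Fact C.2 gives
$$\mathbb E\|\Gamma\|\lesssim n+m^2\log n .$$

**The norms.** For a unit vector $z$,
$$Z_jZ_iz=\langle x_j,x_i\rangle\langle x_i,z\rangle x_j-\langle x_j,z\rangle x_j-\langle x_i,z\rangle x_i+z .$$
Put $\chi=\max_{i\ne j}\langle x_i,x_j/\|x_j\|\rangle^2$. Summing squared norms over $i\in J$ gives
$$\|W_j\|^2\le4\big(\nu^2\chi\|X\|^2+n\nu^2+\nu\|X\|^2+n\big).$$
By Gaussian tail bounds, each of $\nu/m$, $\chi/\log n$ and $\|X\|^2/n$ has bounded moments of every fixed order. Hölder's inequality gives $\mathbb E\max_j\|W_j\|^2\lesssim nm^2\log n$.

**Combining the bounds.** Apply Fact C.2 conditionally on $(x_i)_{i\in J}$ and then average:
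$$\mathbb E\|K^J\|^2\lesssim n\,\mathbb E\|\Gamma\|+nm^2\log^2n\lesssim n^2+nm^2\log^2n .$$
The lemma follows because $\sqrt n\log^2n\lesssim n$. ∎

For a standard Gaussian $n\times d$ matrix $G$, the two lemmas and Jensen's inequality give
$$\mathbb EF_k(G)^2\lesssim d+\sqrt{kn}+\sqrt{kd\sqrt n\log n}=n\bar\varepsilon_k. \tag{4}$$

### 4.3 From Gaussian to Sub-Gaussian Features

**Lemma 4.3.** *The function $F_k$ is a seminorm. It satisfies $F_k(X)\le\|X\|_F$, and $F_k(XW)\le\|W\|F_k(X)$ for every $d\times d$ matrix $W$.*

*Proof.* Each $Y_{ii}$ is positive semidefinite, so $F_k$ is a supremum of Euclidean seminorms.

In the factorization above, $\|U_i\|_F^2=\langle U_i,U_0\rangle_F\le\|U_i\|_F$. Hence $\operatorname{tr}Y_{ii}\le1$, which gives the first inequality.

Conjugating all blocks by one orthogonal matrix $O$ preserves $\mathcal Y_k$, so $F_k(XO)=F_k(X)$. Every matrix of norm at most $1$ is a convex combination of orthogonal matrices. This gives the second inequality. ∎

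*Proof of Theorem 1.5.* An invertible linear change of the features multiplies $XS^{-1/2}$ on the right by an orthogonal matrix. We may therefore assume $\mathbb Exx^\top=I$. Then $\|\mathbb Ex\|\le1$, so $F_k(\mathbb EX)\le\sqrt k$.

The rows of $X-\mathbb EX$ are independent, centered and sub-Gaussian. The whole matrix is thus an $O(\kappa)$-sub-Gaussian vector in $\mathbb R^{nd}$. Apply Fact C.3 with $t=\sqrt{11\log n}$, use (4), and take a union bound over $k$. With probability $1-O(n^{-10})$,
$$F_k(X)^2\lesssim k+n\bar\varepsilon_k+\log n\lesssim n\bar\varepsilon_k\qquad\text{for all }k .$$
Fact C.1 gives $S\succeq(n/2)I$ with the same probability. Lemma 4.3 then yields $\hat\varepsilon_k\le2F_k(X)^2/n$. ∎

## 5 Discussion and Limitations

In our auditor, the only combinatorial step is bounding the group leverage, and that step involves neither the labels nor the loss. This is why logistic regression can be audited over the same range as least squares.

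**Future Directions.** Part 3 of Theorem 1.6 suggests that audits beyond the threshold take time about $\exp(k^2d^2/n^3)$. We do not have a matching algorithm. The regime in which $d$ is proportional to $n$ also remains open. There the ordinary influence scores should presumably be replaced by rescaled ones [RH25b] or by exact leave-one-out effects.

**Limitations.** The upper bounds and the reduction are unconditional, but the optimality of the threshold rests on the planted sparse vector conjecture. We have not optimized the logarithms. Our program has a matrix variable of order $(n+1)d$, so it is much slower than ACRE. Tightness, unlike soundness, requires sub-Gaussian features. This excludes rare categorical features and some heavier-tailed designs that [RH25a] can treat for least squares.

## Appendix A. Asymptotic Analysis of the Auditor

We prove Theorem 1.4. The auditor's output is invariant under $(x_i,v)\mapsto(Bx_i,Bv)$ for invertible $B$, and it scales linearly with $v$. We therefore assume $\mathbb Exx^\top=I$ and $\|v\|=1$. Put
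$$\varphi(j)=d+j\log(en/j).$$

### A.1 Auxiliary Bounds

**Lemma A.1.** *If $m\le c_0n$, the following hold with probability $1-O(n^{-11})$.*

- *(a) We have $\frac n2I\preceq S\preceq2nI$. For all $j\in[n]$ and all unit vectors $w$, we have $\|Xw\|_{(j)}^2\lesssim\varphi(j)$. In particular, $\varepsilon_j\lesssim\varphi(j)/n$.*
- *(b) The minimizer $\hat\theta$ exists and is unique, $\|\hat\theta-\theta^\star\|\lesssim\sqrt{m/n}$, and $\mu\ge1/(8\kappa)$.*
- *(c) For all $j\in[n]$, we have $\|\alpha\|_{(j)}+n\|a\|_{(j)}\lesssim\sqrt{\varphi(j)}$.*
- *(d) At least $c_1n$ indices satisfy $\alpha_ia_i\ge c_1/n$.*

*Proof.* (a) Apply Fact C.1 to the vectors $(x_i,\alpha_i^\star)\in\mathbb R^{d+1}$. On the full sample it gives the bounds on $S$. Its off-diagonal block gives $\|\nabla L(\theta^\star)\|\lesssim\sqrt{nm}$.

Next apply it to each subset of size $j$, with $t=13j\log(en/j)$. There are at most $(en/j)^j$ such subsets, and $j\log(en/j)\ge\log n$. A union bound gives, for all $j$ and all unit $w$,
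$$\|Xw\|_{(j)}^2+\|(\alpha_i^\star)_i\|_{(j)}^2\lesssim\varphi(j). \tag{5}$$

(b) Fact C.1 for the vectors $\sqrt{\beta_i^\star}\,x_i$ gives $\nabla^2L(\theta^\star)\succeq\frac n{2\kappa}I\succeq S/(4\kappa)$. By (a), we can choose $j=\lceil c'n\rceil$ with $2\varepsilon_j\le1/(16\kappa)$.

Lemma 3.2 now gives $\nabla^2L\succeq S/(8\kappa)$ on the $S$-ball of radius $R=\sqrt j/(16\kappa^2)$ about $\theta^\star$. Also $\|\nabla L(\theta^\star)\|_{S^{-1}}\le C\sqrt m<R/(8\kappa)$ when $c_0$ is small. Apply Lemma 3.1.

(c) This follows from (5), because
$$|\alpha_i-\alpha_i^\star|\le|\langle x_i,\hat\theta-\theta^\star\rangle|,\qquad \|H^{-1}v\|\lesssim1/n .$$

(d) For unit $w$, the variable $\alpha^\star\langle x,w\rangle$ has second moment at least $1/\kappa$ and bounded fourth moment. By the Paley–Zygmund inequality, its absolute value exceeds a positive constant with constant probability. As subsets of the range of $\alpha^\star x$, these events are unions of two halfspaces, so they form a class of VC dimension $O(d)$. Fact C.4 gives
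$$\sum_i|\alpha_i^\star\langle x_i,w\rangle|\gtrsim n\|w\|\qquad\text{for all }w .$$
Replacing $\alpha_i^\star$ by $\alpha_i$ changes the left side by at most $2n\|\hat\theta-\theta^\star\|\|w\|$. For small $c_0$ the lower bound survives. Take $w=H^{-1}v$, which has norm at least $1/(2n)$ because $H\preceq S$. We obtain $\sum_i|\alpha_ia_i|\ge c_2$.

Since $\sum_i\alpha_ia_i=\langle\nabla L(\hat\theta),H^{-1}v\rangle=0$, the positive parts sum to at least $c_2/2$. By (c), the $j$ largest of them sum to at most $C\varphi(j)/n$. This is at most $c_2/4$ for $j=\lceil c_3n\rceil$ with $c_3$ small. The $j$-th largest is therefore at least $c_2/(4n)$. ∎

### A.2 Bounds on Individual Samples

Part (c) is too weak when $k\ll d$. A leave-one-out argument covers that case.

**Lemma A.2.** *If $m\log n\le c_0n$, then with probability $1-O(n^{-10})$,*
$$\|\alpha\|_\infty+n\|a\|_\infty\lesssim\sqrt{\log n},\qquad C_a\lesssim1/n .$$

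*Proof.* Write $\theta_i=\hat\theta_{\{i\}}$ and $H_i=\nabla^2L_{\{i\}}(\theta_i)$. Apply Lemma A.1 to the full sample and to each leave-one-out sample. It gives $\|\theta_i-\theta^\star\|\le1$ and $\|H_i^{-1}\|\lesssim1/n$. Both objects are independent of sample $i$. Sub-Gaussian tail bounds therefore give, for all $i$,
$$|\alpha_i^\star|+|\langle x_i,\theta_i-\theta^\star\rangle|+n|x_i^\top H_i^{-1}v|\lesssim\sqrt{\log n}. \tag{6}$$

**Bounding $\alpha$.** The gradient of $L_{\{i\}}$ equals $0$ at $\theta_i$ and $-\alpha_ix_i$ at $\hat\theta$. Its monotonicity gives $\alpha_i\langle x_i,\theta_i-\hat\theta\rangle\ge0$. Since $\ell_i'$ is nondecreasing and $1$-Lipschitz,
$$|\alpha_i|\le|\ell_i'(\langle x_i,\theta_i\rangle)|\le|\alpha_i^\star|+|\langle x_i,\theta_i-\theta^\star\rangle|\lesssim\sqrt{\log n}.$$

**Bounding $a$.** Use Theorem 1.8 with $k=1$ and $\varepsilon=\varepsilon_1\lesssim m/n$. Its radius is $r\lesssim\sqrt{m\log n/n}$, so (1) holds and $\|X(\theta_i-\hat\theta)\|\le1$. Hence
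$$H-H_i=\sum_j\zeta_jx_jx_j^\top,\qquad |\zeta_i|\le1,\qquad \sum_{j\ne i}\zeta_j^2\le M^2 .$$
The identity $H_i^{-1}-H^{-1}=H_i^{-1}(H-H_i)H^{-1}$ gives
$$|x_i^\top H_i^{-1}v-a_i|=\Big|\sum_j\zeta_ja_j\,x_i^\top H_i^{-1}x_j\Big|\le\|a\|_\infty\|\zeta\|\,\|XH_i^{-1}x_i\|\le C\sqrt{\frac mn}\,\|a\|_\infty .$$
The last coefficient is at most $1/2$. Maximizing over $i$ and using (6) gives $n\|a\|_\infty\lesssim\sqrt{\log n}$.

**Bounding $C_a$.** Let $s=Xw$ for a unit vector $w$. Let $a^\downarrow$ and $s^\downarrow$ list the absolute values of the entries in decreasing order. By the rearrangement inequality,
$$\sum_i|a_i|s_i^2\le\sum_ja_j^\downarrow(s_j^\downarrow)^2 .$$
For $j>m$, Lemma A.1 bounds both $na_j^\downarrow$ and $s_j^\downarrow$ by $C\sqrt{\log(en/j)}$. These terms sum to $O(1)$. The terms with $j\le m$ sum to at most
$$C\sqrt{\log n}\cdot\frac mn\log\frac{en}m\lesssim\sqrt{\frac{m\log n}n}\le1 .$$
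Thus $\|\sum_i|a_i|x_ix_i^\top\|\lesssim1$. Since $S\succeq\frac n2I$, we get $C_a\lesssim1/n$. ∎

### A.3 Proof of Theorem 1.4

Suppose $\eta_k\le c$. Then $k\le c^2n$, so $n$ is large, and $kd\le n^{3/2}$. There are two cases.

- If $k\le n^{3/4}$, then $\log n\le4\log(en/k)$, and so $d\log n\le4cn$.
- If $k>n^{3/4}$, then $d\le n^{3/4}<k$.

In both cases the hypotheses of Theorem 1.5 and Lemmas A.1 and A.2 hold. We work on their events, which do not depend on $k$. Lemma A.2 in the first case, and Lemma A.1(c) in the second, give
$$\|\alpha\|_{(k)}+n\|a\|_{(k)}\lesssim\sqrt{k\log(en/k)} .$$

With $\varepsilon=\hat\varepsilon_k\lesssim\bar\varepsilon_k$, we obtain $r\lesssim\sqrt{\eta_kk}$. The left side of (1) is $O(\sqrt{\eta_k})$, so the auditor's check passes. Moreover,
$$E_k\lesssim\sqrt{\bar\varepsilon_k}\,\sqrt{\eta_kk}\,\frac{\sqrt{k\log(en/k)}}n+\frac{\eta_kk}n\lesssim\frac{\eta_kk}n. \tag{7}$$
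Lemma A.1(d) gives $I_k\ge c_1k/n$. This proves part 1.

In part 2, the first assertion follows from soundness. For the second, put $k=k_-$ and $k'=k+\lceil C'\eta_kk\rceil$, where $C'$ is a large constant. After decreasing $c$, we have $k'\le2k\le c_1n$. Also $\eta_{k'}\le\sqrt2\,\eta_k$, so (1) and (7) hold at $k'$. By Lemma A.1(d),
$$\underline\Delta_{k'}-\overline\Delta_k\ge\frac{c_1(k'-k)}n-E_k-E_{k'}\ge0 .$$
Hence $\underline\Delta_{k'}\ge t$ and $k_+\le k'$. ∎

## Appendix B. Lower Bounds

We prove Theorem 1.6. The null model satisfies Assumption 1.3 with $\theta^\star=0$ and an absolute constant $\kappa$.

### B.1 Gaussian Data Are Robust

Apply Theorem 1.8 with the exact value $\varepsilon=\varepsilon_k\lesssim\varphi(k)/n$. For the squared loss, $M=0$. For the logistic loss, $\|\alpha\|_{(k)}\le\sqrt k$. In either case (1) holds when $c$ is small.

Lemma A.1 gives $r\lesssim\varphi(k)/\sqrt n$. Hence $\Delta_k\le r\sqrt{2/n}\le C\varphi(k)/n\le1$. This proves part 1.

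### B.2 An Auditor Detects the Planted Vector

Given $X$, the test draws uniform labels $y$ and minimizes $L$ over the unit ball. It answers "null" if both of the following hold, and "planted" otherwise.

- The minimizer is an interior point, so it is a stationary point $\hat\theta$.
- The auditor returns $\overline\Delta_k\le n^b$ on both $(X,y)$ and $(X,-y)$.

Under $\mathbb Q$, the first condition holds with probability $1-o(1)$ by Lemma A.1(b). The two datasets have the same law, so the test answers "null" with probability at least $1/3-o(1)$.

Negating the labels negates every $\hat\theta_T$. By soundness, the answer "null" implies
$$|\langle v,\hat\theta_T\rangle|\le n^b+1\qquad\text{for all }|T|\le k. \tag{8}$$
It remains to show that under $\mathbb P$, (8) fails with probability $1-o(1)$.

Let $T$ be the set of heavy rows. Its size is binomial with mean $k/2$, so $|T|\le k$ with probability $1-o(1)$. Condition on such a $T$ and on $u$. The retained rows are $x_i=Bg_i$, where $B=I-(1-\sigma)uu^\top$ and the $g_i$ are independent standard Gaussian vectors.

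Let $\widetilde L$ be the loss of the samples $(g_i,y_i)_{i\notin T}$. By Lemma A.1, with probability $1-o(1)$ it has a unique minimizer $\tilde\theta$ and a $2n$-Lipschitz gradient. On this event, $\hat\theta_T=B^{-1}\tilde\theta$.

The vector $\nabla\widetilde L(0)$ is a centered Gaussian with covariance at least $(n/8)I$. Its norm exceeds $2$ with probability $1-o(1)$, and then $\|\tilde\theta\|\ge1/n$.

By rotation invariance, the direction of $\tilde\theta$ is uniform, given $u$ and $T$. A uniform unit vector has inner product smaller than $1/n$ in absolute value with a fixed unit vector with probability $O(\sqrt d/n)$. Apply this first to the direction of $\tilde\theta$ and then to $u$. With probability $1-o(1)$,
$$|\langle v,\hat\theta_T\rangle|=|\langle B^{-1}v,\tilde\theta\rangle|\ge\frac{\|B^{-1}v\|}{n^2}\ge\frac{|\langle u,v\rangle|}{\sigma n^2}\ge\frac1{\sigma n^3}=n^{b+1}.$$
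This violates (8) and proves part 2.

### B.3 The Low-Degree Bound

Let $h_j$ be the orthonormal Hermite polynomials. Let $q_j$ be the mean of $h_j$ under the mixture $(1-\rho)N(0,\sigma^2)+\rho N(0,\tau^2)$. Under $N(0,s^2)$, the mean of $h_{2j}$ is
$$\frac{\sqrt{(2j)!}}{2^jj!}(s^2-1)^j,$$
and the prefactor is at most $1$. Since $1\le\tau^2\le1/\rho$, we obtain
$$q_j=0\ \ (j\text{ odd}),\qquad q_2=0,\qquad |q_{2j}|\le2\rho^{1-j}\ \ (j\ge2).$$

For a polynomial $p$ of degree at most $D$, expansion in the Hermite basis gives $\mathbb E_{\mathbb P}p=\mathbb E_{\mathbb Q}[pR_D]$, where
$$R_D=\mathbb E_u\sum_{j_1+\dots+j_n\le D}\ \prod_iq_{j_i}h_{j_i}(\langle u,x_i\rangle).$$
By Cauchy–Schwarz, it suffices to prove $\operatorname{Var}_{\mathbb Q}R_D=o(1)$.

We use the identity $\mathbb E_{\mathbb Q}\,h_j(\langle u,x\rangle)h_l(\langle u',x\rangle)=\mathbf 1_{j=l}\langle u,u'\rangle^j$. With $u'$ an independent copy of $u$, it gives
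$$\operatorname{Var}_{\mathbb Q}R_D=\sum_{1\le l\le D/2}\mathbb E\langle u,u'\rangle^{2l}\cdot[z^l]\Big(1+\sum_{j\ge2}q_{2j}^2z^j\Big)^n,$$
where $[z^l]$ extracts the coefficient of $z^l$.

We have $\mathbb E\langle u,u'\rangle^{2l}\le(2l/d)^l$. For $0<z\le\rho^2/2$, the inner series is at most $8z^2/\rho^2$. The coefficient is therefore at most $z^{-l}\exp(8nz^2/\rho^2)$.

Put $\Lambda=\rho^2d^2/n=k^2d^2/(4n^3)$ and $\omega=\sqrt{\Lambda/D}$, so that $\omega\to\infty$. Choose $z=\omega l/d$. Since $d\le n$,
$$\frac z{\rho^2}\le\frac{\omega D}\Lambda=\frac1\omega,\qquad \frac{8nz^2}{\rho^2}=\frac{8\omega^2l^2}\Lambda\le8l .$$
The $l$-th term is thus at most $(2e^8/\omega)^l$, and the sum tends to zero. This proves part 3. ∎

## Appendix C. Useful Concentration Bounds

**Fact C.1** ([Ver10, Theorem 5.39 and Remark 5.40]). *Let $z_1,\dots,z_N\in\mathbb R^p$ be i.i.d., with $\|\langle z_i,w\rangle\|_{\psi_2}\le\kappa$ for all unit $w$. With probability at least $1-2e^{-t}$,*
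$$\Big\|\sum_i(z_iz_i^\top-\mathbb Ez_iz_i^\top)\Big\|\le C_\kappa\big(\sqrt{N(p+t)}+p+t\big).$$

**Fact C.2** ([Tro16, Theorem 5.1]). *For independent positive semidefinite $p\times p$ random matrices $A_j$,*
$$\mathbb E\Big\|\sum_jA_j\Big\|\le2\Big\|\sum_j\mathbb EA_j\Big\|+C\log(2p)\,\mathbb E\max_j\|A_j\| .$$

**Fact C.3** (Talagrand's comparison theorem; see [Ver18, Section 8.6]). *Let $\xi\in\mathbb R^N$ satisfy $\|\langle\xi,w\rangle\|_{\psi_2}\le\kappa\|w\|$ for all $w$. Let $F$ be a seminorm with $F(w)\le\|w\|$, and let $g\sim N(0,I_N)$. With probability at least $1-2e^{-t^2}$,*
$$F(\xi)\le C\kappa\,(\mathbb EF(g)+t).$$

**Fact C.4** (see [Ver18, Section 8.3], combined with the bounded differences inequality). *Consider $N$ i.i.d. samples and a class of events of VC dimension $V$. With probability at least $1-2e^{-t}$, the empirical frequency of every event in the class is within $C\sqrt{(V+t)/N}$ of its probability.*
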